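\documentclass[11pt,oneside]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Random walk complexity on dense expanders]{The random walk complexity of continuous parameters of dense expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random walks are started from one vertex of an unknown graph with $n$ vertices. An observer who knows $n$ sees where their paths intersect and which degrees they meet. For graphs with minimum degree of order $n$ and bounded relaxation time, we determine how many steps are needed to estimate any parameter that is continuous in the cut metric. For every fixed accuracy outside a countable set, the answer has order $n^{1-1/k}$ for an integer $k\ge1$, or order $n$. Here $k$ is the least integer for which the densities of trees formed by $k$ intersecting paths determine the parameter to that accuracy. Every $k$ occurs. In particular, a continuous parameter that does not depend on the starting vertex can be estimated to every accuracy in $o(n)$ steps if and only if it is invariant under fractional isomorphism. We also show that, for each $\alpha<1$, there are dense expanders on which $n^\alpha$ steps cannot approximate the total variation mixing time from the starting vertex within a prescribed constant factor.
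\end{abstract}

\maketitle

\section{Introduction}

Which features of a graph are visible to random walks that explore only a vanishing fraction of it? Ben-Hamou, Oliveira and Peres~\cite{BOP} considered an observer who receives $K$ lazy random walks of length $t$ from a vertex $x$, with the degrees of the visited vertices. By counting intersections of pairs of paths, they estimated the size of the graph in optimal time. Given the size, they also estimated the $\ell_2$-mixing time from $x$. They then asked which other parameters can be computed efficiently in this model.

We answer this question for continuous parameters of dense expanders. For such a parameter $f$, we find the order of the least number $N_f(n,\eps)$ of steps that suffices to estimate $f$ within $\pm\eps$. On these graphs, pairwise intersections become available after about $\sqrt n$ steps. This turns out to be one of a sequence of thresholds
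\[
1,\quad n^{1/2},\quad n^{2/3},\quad n^{3/4},\quad\dots,\quad n,
\]
and no complexity lies strictly between two consecutive ones, apart possibly from countably many values of $\eps$.

\subsection{What we do}

Precise definitions are in Section~\ref{sec:def}. Fix $0<c\le1/4$. Let $\cG_c$ be the class of rooted simple graphs $(G,x)$ in which every cut $(S,S^c)$ has at least $c|S||S^c|$ edges. A parameter $f(G,x)$ is continuous if it extends continuously to the limits of these graphs in the cut metric. Subgraph densities, the density of the maximum cut and the spectral gap are examples.

Two limits are \emph{$k$-equivalent} if they give the same density to every tree that $k$ paths can draw, degrees included. They are $\infty$-equivalent if this holds for all $k$. Let $\omega_k$ be the largest difference between the values of $f$ at two $k$-equivalent limits.

\begin{theorem}\label{thm:main}
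Let $f$ be a continuous parameter on $\cG_c$, let $\eps>0$, and let $k\ge1$ be an integer. For estimators that are given $n$, the following hold as $n\to\infty$.
\begin{enumerate}
\item If $\omega_k<2\eps$, then $N_f(n,\eps)\lesssim n^{1-1/k}$.
\item If $\omega_k>2\eps$, then $N_f(n,\eps)\gtrsim n^{1-1/(k+1)}$.
\item Always $N_f(n,\eps)\lesssim n$. If $\omega_\infty>2\eps$, then $N_f(n,\eps)\gtrsim n$.
\end{enumerate}
Moreover $\omega_k\downarrow\omega_\infty$. Hence, if $2\eps\notin\{\omega_1,\omega_2,\dots,\omega_\infty\}$, then $N_f(n,\eps)\asymp n^{1-1/k}$ for the least $k$ with $\omega_k<2\eps$, and $N_f(n,\eps)\asymp n$ if there is no such $k$.
\end{theorem}

Two graphons have the same tree densities exactly when they are \emph{fractionally isomorphic}, which means that colour refinement does not separate them~\cite{GR}. This identifies what can be learned in sublinear time.

\begin{corollary}\label{cor:wl}
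Let $f$ be a continuous parameter on $\cG_c$ that does not depend on the root. Then $N_f(n,\eps)=o(n)$ for every $\eps>0$ if and only if $f$ takes the same value at any two fractionally isomorphic graphons in its domain.
\end{corollary}

For small $\eps$, the triangle density, the maximum cut and the spectral gap therefore take order $n$ steps. The density of the spider with $j$ legs of length two takes order $n^{1-1/\lceil j/2\rceil}$ steps, so all the exponents occur.

The problem of estimating the mixing time from trajectories is attributed in~\cite{BOP} to Lugosi. Given the number of edges, the algorithm of~\cite[Section~8]{BOP} handles the $\ell_2$ version on dense expanders in $\sqrt n$ steps, up to logarithms. Total variation behaves differently. Let $\tau_x(\delta)$ be the first time at which the lazy walk from $x$ is within $\delta$ of stationarity in total variation.

\begin{theorem}\label{thm:tv}
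For each $\delta\in(0,1/2)$ there is $t_0$ with the following property. For all $\alpha<1$ and all integers $t_1\ge t_0$, there is $c>0$ such that, for large $n$, no test using $n^\alpha$ steps distinguishes the $n$-vertex members of $\cG_c$ with $\tau_x(\delta)\le t_0$ from those with $\tau_x(1-\delta)>t_1$, with error probability at most $1/3$.
\end{theorem}

Section~\ref{sec:upper} constructs the estimators. Most of the work is in Section~\ref{sec:lower}, where any two $k$-equivalent limits, slightly smoothed, are turned into simple graphs that the walks cannot tell apart. Sampling the graphs from the limits in the usual way does not work, because the observer sees degrees exactly and their fluctuations carry information. We therefore control the degrees by a dependent rounding that the walks do not notice. We then cut the walks into short pieces and show that these form approximately a Poisson forest, whose law can be expanded in tree densities. Section~\ref{sec:class} completes the classification and treats the examples. Section~\ref{sec:tv} proves Theorem~\ref{thm:tv}.

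\subsection{Background}

Before~\cite{BOP}, collisions of walks were used to estimate size~\cite{KLSC} and to sample from a regular graph of unknown mixing time~\cite{BM}. Lower bounds for the size appear in~\cite{KMV}. Hsu, Kontorovich, Levin, Peres and Szepesv\'ari~\cite{HKLPS} estimate the spectral gap of a reversible chain from one trajectory; on $\cG_c$ their bound is $n$ up to logarithms. Jin, Musco, Sidford and Singh~\cite{JMSS} prove lower bounds for estimating the spectral density from walks. Each of these papers concerns particular parameters.

The closest ideas come from independent sampling. There, $k$-fold collisions estimate the $k$-th moment of a distribution, and matching moments gives lower bounds. See Raskhodnikova, Ron, Shpilka and Smith~\cite{RRSS} and Valiant~\cite{V}, and see~\cite{AOST} for the exponent $1-1/k$ for R\'enyi entropy. Theorems~\ref{thm:main} and~\ref{thm:tv} are counterparts of this theory for random walks, with trees in place of moments. The use of Poisson sampling with an approximately normalized prior follows Wu and Yang~\cite{WY}. Rounding one binary digit at a time while preserving sums is also a known technique~\cite{Do}.

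Continuity in the cut metric characterizes the parameters that can be estimated from random induced subgraphs of bounded size~\cite{BCLSV}. The link between tree counts and colour refinement is due to Dvo\v r\'ak~\cite{Dv} and Dell, Grohe and Rattan~\cite{DGR} for graphs, and to Greb\'ik and Rocha~\cite{GR} for graphons. Exact walk counts are compared with colour refinement in~\cite{FKVZ,K}.

\medskip

Our classification does not cover sparse graphs, where a walk also learns by retracing edges, or graphs with growing relaxation time. We count only walk steps and do not bound the computation done by the estimators.

\section{Notation and definitions}\label{sec:def}

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted by $C$, may depend on all fixed data, such as $c,f,\eps,k$ and the graphons involved. They do not depend on $n$, which is assumed large. The distance between two laws is total variation distance.

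\subsection*{Graphs and estimators}

A graph in $\cG_c$ has degrees at least $c(n-1)$, and its relaxation time is bounded by Cheeger's inequality. Conversely, any family with minimum degree of order $n$ and bounded relaxation time lies in some $\cG_c$. We write $m$ for the number of edges and $\pi(v)=\deg(v)/2m$.

An estimator is given $n$ and chooses $K,t\ge1$. It receives the \emph{profile} of $K$ independent lazy walks of length $t$ from $x$. As in~\cite{BOP}, this records which of the $Kt$ positions are equal, and the degree at each position. The estimator may use extra randomness. Then $N_f(n,\eps)$ is the least value of $Kt$ for which some estimator satisfies $\PP(|\widehat f-f(G,x)|>\eps)\le1/3$ for all $n$-vertex $(G,x)\in\cG_c$.

\subsection*{Rooted graphons}

A \emph{rooted graphon} is a pair $U=(W,R)$, where $W:[0,1]^2\to[0,1]$ is symmetric and Borel and $R\subset[0,1]$ is Borel. Its degree function is $d(z)=\int W(z,z')\,dz'$. A rooted graph defines a rooted graphon: $W$ is its adjacency matrix, viewed as a step function, and $R$ is the neighbourhood of $x$. The distance between $U$ and $U'$ is the infimum of
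\[
\|W-W'\|_\square+|R\triangle R'|,\qquad\text{where }\ \|W\|_\square=\sup_{S,S'}\Big|\int_{S\times S'}W\Big|,
\]
over measure-preserving relabellings of $U'$.

We use two standard facts~\cite[Chapters 9 and 10]{L}. First, this space is compact. Second, if $y_1,\dots,y_n$ are independent and uniform, then the matrix $(W(y_i,y_j))$ together with the set $\{i:y_i\in R\}$ converges in probability to $U$. Both follow from the unrooted statements applied to the kernel $W(z,z')+2\ind_R(z)+2\ind_R(z')$. Indeed, comparing degree functions shows that $|R\triangle R'|$ is at most four times the cut norm of the difference of two such kernels.

Let $\cW_c$ be the compact set of rooted graphons with $|R|\ge c$ and $\int_{S\times S^c}W\ge c|S||S^c|$ for all $S$. These satisfy $d\ge c$ almost everywhere, and all limits of $\cG_c$ as $n\to\infty$ lie in $\cW_c$. A parameter $f:\cG_c\to\mathbb R$ is \emph{continuous} if there is a continuous function on $\cW_c$, also written $f$, such that $f(G_n,x_n)\to f(U)$ whenever $(G_n,x_n)\to U$ and the sizes tend to infinity. It does not depend on the root if $f(W,R)$ does not depend on $R$.

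\subsection*{Patterns}

A \emph{pattern} $F$ is a finite tree with a set of marked vertices and an integer $b_v\ge0$ at each vertex. Its density is
\[
\rho(F,U)=\int\prod_{vv'\in E(F)}W(z_v,z_{v'})\prod_{v\text{ marked}}\ind_R(z_v)\prod_{v\in V(F)}d(z_v)^{b_v}\,dz .
\]
This is continuous in $U$ by the counting lemma~\cite[Chapter 10]{L}. The pattern has \emph{width at most $k$} if it is the union of at most $k$ edge-disjoint oriented paths, in such a way that each marked vertex is the first vertex of one of them. Single vertices count as paths.

Write $U\equiv_kU'$ if all patterns of width at most $k$ have the same density in $U$ and $U'$. For $1\le k\le\infty$, set
\[
\omega_k=\max\{|f(U)-f(U')|:\ U,U'\in\cW_c,\ U\equiv_kU'\}.
\]

\begin{lemma}\label{lem:closure}
Let $U\equiv_kU'$, let $F$ have width at most $k$, let $a,b,a',b'\in\mathbb R$, and let $g$ be bounded and measurable. Then
\[
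\int g\big((d(z_v))_{v}\big)\prod_{vv'\in E(F)}\big(a+bW(z_v,z_{v'})\big)\prod_{v\text{ marked}}\big(a'+b'\ind_R(z_v)\big)\,dz
\]
has the same value for $U$ and $U'$.
\end{lemma}

\begin{proof}
If $g$ is a monomial, expand the products. Each term is a product of densities of subtrees of $F$, with some marks removed. A path meets a subtree in a subpath, so these subtrees have width at most $k$. The general case follows because a finite signed measure on a cube is determined by its moments.
\end{proof}

\section{Intersections of several random walks}\label{sec:upper}

\begin{proposition}\label{prop:pattern}
Let $F$ have width at most $k$ and let $\delta>0$. There is an estimator using $O(n^{1-1/k})$ steps which, for every $(G,x)\in\cG_c$, is within $\delta$ of $\rho(F,(G,x))$ with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}\label{prop:linear}
Let $\delta>0$. For every $(G,x)\in\cG_c$, from $O(n)$ steps one can find, with probability at least $2/3$, an $n$-vertex member of $\cG_c$ within distance $\delta$ of $(G,x)$.
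\end{proposition}

Both proofs use the following samples. Holding steps are visible and independent of the moves. By deleting them and discarding walks with too few moves, we obtain independent non-lazy walks of any fixed length, at a constant factor in cost.

A \emph{rooted sample} of length $\ell$ consists of the $\ell$ vertices that follow $x$ in such a walk. A \emph{free sample} consists of $\ell$ consecutive vertices, the first of which is reached after $1+\Bin(b,1/2)$ moves. The law $\mu$ of this first vertex is that of a lazy walk run for $b$ steps from a uniform neighbour of $x$. Thus $\mu(v)\lesssim1/n$, and for any $\delta'>0$ a large constant $b$ gives $\|\mu-\pi\|_1\le\delta'$. A sample of length $\ell$ takes any given value with probability $O(n^{-\ell})$, uniformly in $b$. Since $\sum_v\pi(v)\,n/\deg(v)=n^2/2m$, a bounded number of free samples determines $n^2/2m$ within $O(\delta')$.

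\begin{proof}[Proof of Proposition~\ref{prop:pattern}]
We may assume that $F$ is covered by exactly $k$ paths, with $\ell_1,\dots,\ell_k$ vertices. As $F$ is a tree,
\begin{equation}\label{eq:count}
\ell_1+\dots+\ell_k=|V(F)|+k-1.
\end{equation}
For the $i$-th path take $K$ independent samples of length $\ell_i$. They are rooted if the path starts at a marked vertex, and free otherwise. Give a sample $(v_1,\dots,v_\ell)$ the weight $\prod_{j<\ell}(\deg(v_j)/n)$, multiplied by $\deg(x)/n$ if it is rooted and by $n/\deg(v_1)$ if it is free.

Consider a $k$-tuple with one sample for each path. If it consists of the restrictions to the paths of a single map $\psi:V(F)\to V(G)$, let $h$ be the product of $n^{k-1}$, the $k$ weights, and $\prod_v(\deg(\psi(v))/n)^{b_v}$. Otherwise let $h=0$. This can be read from the profile. Let $\bar h$ be the average of $h$ over the $K^k$ tuples. Summing over $\psi$ and using~\eqref{eq:count}, we get
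\[
\EE\bar h=(n^2/2m)^q\,\rho(F,(G,x))+O(\delta'),
\]
where $q$ is the number of paths with free samples. The error comes from replacing $\mu$ by $\pi$.

Suppose that two tuples share exactly the samples indexed by a set $J$ of size $j\ge1$. Let $F_J$ be the forest formed by the corresponding paths. There are $n^{2|V(F)|-|V(F_J)|}$ pairs of maps that agree on $F_J$. By~\eqref{eq:count}, the values $h,h'$ of the two tuples satisfy
\[
\EE[hh']\lesssim n^{\sum_{i\in J}\ell_i-|V(F_J)|}=n^{|E(F_J)|+j-|V(F_J)|}\le n^{j-1}.
\]
Hence $\operatorname{Var}\bar h\lesssim\sum_{j=1}^kn^{j-1}/K^j$. This is $O(1/A)$ when $K\ge An^{1-1/k}$ and $A\ge1$. Take $A$ large and $\delta'$ small, apply Chebyshev's inequality, and divide by the estimate of $(n^2/2m)^q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take $An$ free samples of length two and $An$ rooted samples of length one, with $A$ a large constant. By Hoeffding's inequality and a union bound over the $4^n$ pairs of vertex sets $S,S'$, the following holds with high probability. The frequency of $S\times S'$ among the free samples is within $2\delta'$ of the fraction of oriented edges in $S\times S'$. The frequency of $S$ among the rooted samples is within $\delta'$ of the fraction of neighbours of $x$ in $S$.

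Label the observed vertices in order of appearance. Return any member of $\cG_c$ on $[n]$ that satisfies these constraints, has the observed root degree, and fits the estimate of $n^2/2m$. A copy of $(G,x)$ qualifies, and any two qualifying graphs are within distance $O(\delta')$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $1/(k+1)$ means $0$ when $k=\infty$.

\begin{proposition}\label{prop:lower}
Let $1\le k\le\infty$ and $\eta>0$. Let $U\equiv_kU'$ be rooted graphons whose kernels take values in $[2\eta,1-2\eta]$, with $|R|>0$. There are $\theta>0$ and random rooted simple graphs $G_n,G_n'$ on $n$ vertices such that:
\begin{enumerate}
\item $G_n\to U$ and $G_n'\to U'$ in probability;
\item for large $n$ and $Kt\le\theta n^{1-1/(k+1)}$, the laws of the two profiles, averaged over the graphs, are within $1/10$;
\item if $U,U'\in\cW_{c'}$ for some $c'>c$, both graphs lie in $\cG_c$ with probability $1-o(1)$.
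\end{enumerate}
\end{proposition}

We need three lemmas. The first replaces a weighted graph by a simple one. The other two describe how short pieces of walks intersect.

\subsection{Rounding a weighted graph}

\begin{lemma}\label{lem:round}
Let $M$ be a symmetric $n\times n$ matrix with entries in $[\eta,1]$. There is a random simple graph on $[n]$, with adjacency matrix $A$, such that:
\begin{enumerate}
\item each degree is within $4$ of the corresponding row sum of $M$;
\item with probability $1-o(1)$, $|\sum_{S\times S'}(A-M)|\lesssim n^{3/2}$ for all $S,S'\subset[n]$;
\item for independent non-lazy walks of total length $T\le n$, started from a law bounded by $C/n$, the joint law on $A$, averaged over $A$, is within $O(T/n)$ of the joint law on the weighted graph $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set the diagonal to zero and round the other entries down to multiples of $2^{-B}$, where $2^B\ge n$. This changes each row by at most $2$ in $\ell_1$. For $b=B,\dots,1$, we then turn multiples of $2^{-b}$ into multiples of $2^{1-b}$ as follows.

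Consider the graph of entries that are odd multiples of $2^{-b}$. Remove edge-disjoint $4$-cycles for as long as possible. This leaves $O(n^{3/2})$ edges. Then remove even cycles of length at most $2\log_2n+2$ for as long as possible. Fewer than $6n$ edges remain, because a graph with $6n$ edges has a bipartite subgraph of minimum degree at least $3$. The removed cycles $Q$ satisfy
\begin{equation}\label{eq:cycles}
\sum_Q|Q|^2\lesssim n^2 .
\end{equation}
Give the remaining edges signs whose sum at each vertex is at most $2$ in absolute value. To do so, join the vertices of odd degree to an auxiliary vertex and alternate signs along Euler tours, starting at the auxiliary vertex in its component. Add $2^{-b}$ times its sign to each remaining entry. Then, independently for each cycle $Q$, choose one of its two alternating signings uniformly and do the same.

Entries stay in $[0,1]$, and stage $b$ changes each row sum by at most $2^{1-b}$. This proves (1). The sum over $S\times S'$ changes by $O(n)$ plus a martingale whose squared increments sum to $O(n^2)$, by~\eqref{eq:cycles}. Azuma's inequality and a union bound give (2).

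For (3), note that all intermediate matrices have transition probabilities $O(1/n)$. So changing the entries by a total of $s$ in $\ell_1$ changes the law of the walks by $O(Ts/n^2)$. The initial rounding and the edges outside cycles therefore contribute $O(T/n)$ in all.

The changes along cycles preserve row sums. They multiply the probability of a family of trajectories by a factor $1\pm2^{-b}/M_e$ for each step along a cycle edge $e$, where $M_e$ is the current entry. We have $M_e\ge\max(2^{-b},\eta-2^{-b})$. So each factor is at least $1-\kappa_b$, where $\kappa_b=\min(1,2^{1-b}/\eta)$. Let $J$ count the steps that share a cycle with another step. A cycle used once contributes a factor of mean one, so the averaged likelihood ratio is at least $(1-\kappa_b)^J\ge1-\kappa_bJ$. The law thus changes by at most $\kappa_b\EE J$.

Two consecutive steps of a walk lie in the same cycle with probability $O(1/n)$. Any other two steps use two given edges with probability $O(n^{-4})$. By~\eqref{eq:cycles}, $\EE J\lesssim T/n+T^2/n^2$. Since $\sum_b\kappa_b\lesssim1$, this proves (3).
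\end{proof}

\subsection{A Poisson forest}

Fix $U$ as in Proposition~\ref{prop:lower}. Let $u>0$ be smaller than a suitable constant, and put $\lambda=un$. Implied constants do not depend on $u$.

A \emph{piece} is a sequence $(z_1,\dots,z_\ell)$ of distinct points of $[0,1]$, with $1\le\ell\le\log^2n$, together with a type, rooted or free. Its weight is
\begin{equation}\label{eq:w}
w(z_1,\dots,z_\ell)=s(z_1)\prod_{i<\ell}\frac{W(z_i,z_{i+1})-\eta}{d(z_i)}\cdot\frac{\eta}{d(z_\ell)},
\end{equation}
where $s=\ind_R/|R|$ for rooted pieces and $s=1$ for free ones. This describes a Markov chain with bounded transition density, killed at each step with probability at least $\eta$. Consequently, for a fixed type and length $\ell$,
\begin{equation}\label{eq:marg}
\text{each marginal of $w$ on $j$ coordinates is at most }C^{j+1}(1-\eta)^\ell .
\end{equation}
Let $|w|$ be the total mass of $w$, over both types and all lengths. Let $\varphi(z)$ be the sum of all one-coordinate marginals at $z$, over types, lengths and positions. It is bounded by~\eqref{eq:marg}, and $\bar\varphi:=\int\varphi=\int\ell\,dw$.

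A \emph{configuration} is a finite set $Y\subset[0,1]$ with a finite multiset of pieces whose points lie in $Y$. Its incidence graph joins each piece to its points. We call the configuration a tree or a forest if this graph is one. Its \emph{shape} is obtained by deleting the points that lie in no piece, and replacing every other point $z$ by an abstract vertex carrying the value $d(z)$.

In the \emph{ideal model}, $Y$ consists of $n$ independent uniform points. Given $Y$, each piece $\gamma$ of length $\ell$ appears an independent Poisson number of times, with mean $\lambda q(\gamma)$, where $q(\gamma)=n^{-\ell}w(\gamma)$. Write $Z=\sum_\gamma q(\gamma)$ and $N_R=|Y\cap R|$.

Define a measure $\mathfrak m$ on configurations. Sets $Y$ of size $j$ get the measure $n^j\,dy_1\cdots dy_j/j!$, and multiplicities $(m_\gamma)$ get the weight $\prod_\gamma(\lambda q(\gamma))^{m_\gamma}/m_\gamma!$. The ideal model has law
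\begin{equation}\label{eq:ideal}
\frac{n!}{n^n}\,\ind_{\{|Y|=n\}}\,e^{-\lambda Z}\,d\mathfrak m .
\end{equation}
Let $\Lambda$ be the restriction of $\exp(-u\sum_{y\in Y}\varphi(y))\,d\mathfrak m$ to trees. The \emph{Poisson forest} is the union of a Poisson process of trees with intensity $\Lambda$.

\begin{lemma}\label{lem:forest}
Let $p_{\rm cyc}$ be the probability that the ideal model is not a forest. The joint law of its shape and $N_R$ is within $p_{\rm cyc}+O(\sqrt u)+o(1)$ of the joint law of the shape of the Poisson forest and an independent $\Bin(n,|R|)$ variable.
\end{lemma}

\begin{lemma}\label{lem:match}
If $U\equiv_kU'$ and $k<\infty$, the laws of the shapes of their Poisson forests are within $O(nu^{k+1})$. If $k=\infty$, these laws are equal.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
\emph{The mass of $\Lambda$.} Consider the following branching process. A point $z$ produces a Poisson process of pieces through $z$. For each type, length and position of $z$, the intensity is $uw$ times Lebesgue measure on the other coordinates, so the total intensity is $u\varphi(z)$. Each new point then does the same. By~\eqref{eq:marg}, a point has at most $Cu<1/2$ children on average, so the process is finite.

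A tree with $v$ points, $p$ pieces and $i$ incidences satisfies $v+p-i=1$. The powers of $n$ and $\lambda$ in its $\Lambda$-density therefore multiply to $n^{v-i}\lambda^p=nu^p$. Comparing densities, we see that $\Lambda$ with one point distinguished is $n$ times the law of the branching process started from a uniform point. Likewise, $\Lambda$ with one piece distinguished is obtained by choosing that piece according to $\lambda w$ and running the process from each of its points. Hence
\[
\int v\,d\Lambda=n,\qquad\int p\,d\Lambda=\lambda|w|,\qquad\int i\,d\Lambda=\lambda\bar\varphi,
\]
and $|\Lambda|=n+\lambda|w|-\lambda\bar\varphi$. Since $\mathfrak m$ factors over components, the Poisson forest has law
\begin{equation}\label{eq:forest}
\ind_{\{\text{forest}\}}\exp\Big(-|\Lambda|-u\sum_{y\in Y}\varphi(y)\Big)\,d\mathfrak m .
\end{equation}

\emph{Linearizing $Z$.} We claim that, in the ideal model,
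\begin{equation}\label{eq:Z}
Z=|w|+\frac1n\sum_{y\in Y}\varphi(y)-\bar\varphi+\Delta,\qquad\text{with }\ \EE|\Delta|\lesssim\frac1n .
\end{equation}
For a fixed type and length, take the Hoeffding decomposition $w=\sum_{I\subset[\ell]}w_I$. Here $w_I$ depends only on the coordinates in $I$ and has mean zero in each of them. By~\eqref{eq:marg}, $|w_I|\le C^{j+1}(1-\eta)^\ell$, where $j=|I|$. The contribution of $w_I$ to $Z$ is a factor in $[1-\ell^2/n,1]$ times $n^{-j}\sum w_I$, the sum being over $j$-tuples of distinct points of $Y$.

The terms with $j\le1$ give the first three terms in~\eqref{eq:Z}, up to $O(1/n)$. For $j\ge2$, two summands are orthogonal unless they involve the same set of points. So $n^{-j}\sum w_I$ has $L^2$ norm at most $(j!/n^j)^{1/2}\|w_I\|_\infty$. As $\sum_\ell\binom\ell j(1-\eta)^\ell\le\eta^{-j-1}$, these norms add up to at most $C\sum_{2\le j\le\log^2n}(Cj/n)^{j/2}\lesssim1/n$. This proves~\eqref{eq:Z}.

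\emph{Comparing the laws.} By~\eqref{eq:ideal}, \eqref{eq:forest} and~\eqref{eq:Z}, the ideal law restricted to forests has density
\[
e^{-\lambda\Delta}\,\ind_{\{|Y|=n\}}\big/\PP(\Poi(n)=n)
\]
with respect to the Poisson forest. In that forest, the isolated points form a Poisson process of intensity $ne^{-u\varphi}$, independent of the rest. Their mean number is at least $n(1-Cu)$. So their number takes any given value with probability at most $(1+Cu+o(1))\,\PP(\Poi(n)=n)$.

Let $\mathbb Q$ be the following law. Take the components of the Poisson forest that contain pieces, let $H$ be their total number of points, and add $(n-H)_+$ independent points with density proportional to $e^{-u\varphi}$. We have shown that the ideal law, restricted to forests and multiplied by $\min(1,e^{\lambda\Delta})$, is at most $(1+Cu+o(1))\mathbb Q$. This measure is also at most the ideal law, and its mass is at least $1-p_{\rm cyc}-\lambda\EE|\Delta|$. Hence the ideal law is within $p_{\rm cyc}+O(u)+o(1)$ of $\mathbb Q$.

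\emph{The variable $N_R$.} If $|R|=1$, then $N_R=n$ in the ideal model and we are done. Otherwise, let $H_R$ count those of the $H$ points that lie in $R$, and put $r=\int_Re^{-u\varphi}/\int e^{-u\varphi}$. Under $\mathbb Q$, given the components with pieces, $N_R$ is $H_R+\Bin((n-H)_+,r)$. The branching description gives
\[
\EE H=n\int(1-e^{-u\varphi})\lesssim un,\qquad\EE H_R=n\int_R(1-e^{-u\varphi}).
\]
Both variances are at most the integral of $v^2\,d\Lambda$ over trees with pieces, which is $O(un)$. Thus $H\le n/2$ with probability $1-o(1)$. Also, $H_R+(n-H)r$ has mean $n|R|$ and standard deviation $O(\sqrt{un})$. The conditional variance of $N_R$ is $n|R|(1-|R|)(1+O(u+H/n))$. By the local limit theorem for binomials, the expected distance from the conditional law of $N_R$ to $\Bin(n,|R|)$ is $O(\sqrt u)+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
The distance between two Poisson processes is at most the total variation norm of the difference of their intensities. Moreover, $\Lambda$ is recovered from $n$ times the law of the branching process by dividing by the number of points. So it suffices to show that the laws of the two branching processes, with each point $z$ replaced by $d(z)$, are within $O(u^{k+1})$.

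Let $\sigma$ be a combinatorial type of tree with a distinguished point, $j$ pieces and $v$ points. The branching process gives it the density
\begin{equation}\label{eq:type}
c_\sigma u^j\prod_{\gamma\in\sigma}w(\gamma)\,\exp\Big(-u\sum_{i=1}^v\varphi(z_i)\Big),
\end{equation}
where $c_\sigma\le1$ is a symmetry factor depending only on $\sigma$. A tree can be built by attaching one piece at a time to an existing point. By~\eqref{eq:marg}, the pieces of length $\ell$ through a given point have mass $O(\ell(1-\eta)^\ell)$. Therefore
\begin{equation}\label{eq:sum}
\sum_{\sigma:\ j\le k+1}c_\sigma v^{k+1}\int\prod_{\gamma\in\sigma}w(\gamma)\,dz\lesssim1 .
\end{equation}
In particular, counting subtrees with $k+1$ pieces that contain the initial point shows that the process has more than $k$ pieces with probability $O(u^{k+1})$.

For $j\le k$, replace the exponential in~\eqref{eq:type} by its Taylor polynomial of degree $k-j$. The remainder is at most $(Cuv)^{k+1-j}$. By~\eqref{eq:sum}, the total error is $O(u^{k+1})$.

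Each factor $\varphi(z_i)$ is an integral over one further piece attached at $z_i$. So every term of the Taylor polynomial involves at most $k$ pieces whose incidence graph is a tree. As paths, these pieces are edge-disjoint and their union is a tree. The factors $\ind_R$ occur only at their first vertices. Apart from these, \eqref{eq:w} involves only factors $W-\eta$, bounded functions of the degrees, and $|R|$, which is the density of a single marked vertex. Lemma~\ref{lem:closure} now shows that each term induces the same measure on $(d(z_1),\dots,d(z_v))$ for $U$ and $U'$. This proves the first claim.

If $k=\infty$, use the full exponential series, which converges uniformly for each $\sigma$.
\end{proof}

\subsection{Construction of the graphs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We describe the construction for $U$; the same one is used for $U'$. To lighten notation, the graph will have $n+16$ vertices. Take independent uniform points $y_1,\dots,y_n$, let $R_n=\{i:y_i\in R\}$ and $N_R=|R_n|$, and set
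\[
\xi_i=d(y_i)-\frac1n\sum_jW(y_i,y_j),\qquad a_i=\xi_i-\frac1{2n}\sum_j\xi_j,\qquad a_0=1-\frac{N_R}{n|R|}.
\]
The matrix $M_{ij}=W(y_i,y_j)+a_i+a_j$ has row sums exactly $nd(y_i)$. We have $\EE a_i^2\lesssim1/n$ for $0\le i\le n$. By Hoeffding's inequality, $\max_i|a_i|\le n^{-1/3}$ with probability $1-o(1)$. We work on this event, where $M$ has entries in $[\eta,1]$, and define the graph arbitrarily outside it.

Apply Lemma~\ref{lem:round} to $M$, and add a root $x$ joined to $R_n$. Add $15$ spare vertices. Join each $i\in[n]$ to a uniformly random set of them, whose size is chosen so that
\begin{equation}\label{eq:deg}
\deg(i)=\lfloor nd(y_i)\rfloor+11 .
\end{equation}
The required size lies between $6$ and $15$. So every spare vertex has degree at least $n/3$ with probability $1-o(1)$.

Claim (1) follows from the sampling fact in Section~\ref{sec:def} and Lemma~\ref{lem:round}(2). For (3), we may assume $c'\le1/3$. All degrees are then at least $(c'-o(1))n$. This verifies the condition for cuts whose smaller side has at most $(c'-c)n/2$ vertices. For the other cuts it follows from (1).

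To prove (2), put $T=Kt$ and $u=3\theta n^{-1/(k+1)}$, so that $\lambda\ge2T$ and $\lambda\to\infty$. Holding steps can be inserted independently, and we ignore them. A walk first moves to a uniform element of $R_n$. The probability that some walk later visits $x$ or a spare vertex is $O(T/n)$. By Lemma~\ref{lem:round}(3), given the $y_i$, we may therefore replace the walks by walks on $M$ at a cost of $O(u)$. By~\eqref{eq:deg}, the observed degrees are functions of $N_R$ and the values $d(y_i)$ at visited vertices.

A step on $M$ from $i$ can be made as follows. With probability $\eta/d(y_i)$, jump to a uniform element of $[n]$. Otherwise move to $j$ with probability proportional to $M_{ij}-\eta$. Cutting at the jumps splits the walks into independent segments. The first segment of a walk is called rooted, and the others free. A segment of either type equals $(v_1,\dots,v_\ell)$ with probability
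\[
p(v_1,\dots,v_\ell)=s_n(v_1)\prod_{i<\ell}\frac{M_{v_iv_{i+1}}-\eta}{nd(y_{v_i})}\cdot\frac\eta{d(y_{v_\ell})},
\]
where $s_n$ is uniform on $R_n$ or on $[n]$ according to the type. A Poisson process of segments with intensity $\lambda p$ has at least $T$ of each type with probability $1-o(1)$. Putting them in random order then generates the walks.

Compare $p$ with the ideal weights $q$ on $Y=\{y_1,\dots,y_n\}$. Segments that repeat a vertex or are longer than $\log^2n$ have $p$-mass $O(1/n)$. On the others, $q=p\,(1+O(|a_0|+\sum_i|a_{v_i}|))$, because $W-\eta\ge\eta$. A segment has length $\ell$ and a given vertex in a given position with probability $O((1-\eta)^\ell/n)$. Hence
\[
\sum(\sqrt p-\sqrt q)^2\lesssim\frac1n+a_0^2+\frac1n\sum_{i=1}^na_i^2 .
\]
The distance between Poisson processes of intensities $\lambda p$ and $\lambda q$ is at most $(\lambda\sum(\sqrt p-\sqrt q)^2)^{1/2}$. Averaging over the $y_i$, we may pass to the ideal model at a cost of $O(\sqrt u)+o(1)$.

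Under $p$, a segment contains two given distinct vertices with probability $O(n^{-2})$. So the expected number of cycles through $j\ge2$ segments in the incidence graph is at most $n^j(C\lambda/n^2)^j=(Cu)^j$. With the previous comparison, this gives $p_{\rm cyc}\lesssim\sqrt u+o(1)$.

Up to the errors above, the profile is thus obtained from the shape of the ideal model and $N_R$, by a randomized rule that is the same for $U$ and $U'$. By Lemmas~\ref{lem:forest} and~\ref{lem:match}, the two laws of the profile are within
\[
O(\sqrt u+nu^{k+1})+o(1)=O(\sqrt\theta)+o(1),
\]
where the term $nu^{k+1}$ is absent if $k=\infty$. It remains to take $\theta$ small.
\end{proof}

\section{The complexity of continuous parameters}\label{sec:class}

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\omega_k<2\eps$. We claim that there are finitely many patterns of width at most $k$, and $\delta>0$, with the following property: any two large members of $\cG_c$ whose densities for these patterns differ by at most $2\delta$ have values of $f$ within $2\eps$. Otherwise, a sequence of counterexamples would have a subsequence converging to a pair $U\equiv_kU'$ with $|f(U)-f(U')|\ge2\eps$.

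Estimate these densities within $\delta$ by Proposition~\ref{prop:pattern}. Return the midpoint of the range of $f$ over the $n$-vertex members of $\cG_c$ that fit the estimates. This proves (1). The same compactness argument shows that $\omega_k\downarrow\omega_\infty$. It also shows that large members of $\cG_c$ at small distance have close values of $f$, so Proposition~\ref{prop:linear} gives the upper bound in (3).

Now let $1\le k\le\infty$ and $\omega_k>2\eps$. Choose $U\equiv_kU'$ in $\cW_c$ with $|f(U)-f(U')|>2\eps$. Modify both as follows. Replace $W$ by $2\eta+(1-4\eta)W$. Give each point an independent uniform second coordinate, and add to $R$ the points whose second coordinate is at most $\eta$. We identify $[0,1]^2$ with $[0,1]$ as measure spaces.

By Lemma~\ref{lem:closure}, the new graphons are $k$-equivalent. They lie in $\cW_{c+\eta/2}$, since $c\le1/4$. For small $\eta$, their values of $f$ still differ by more than $2\eps$. Apply Proposition~\ref{prop:lower} to them. An estimator with accuracy $\eps$ and error probability $1/3$ would force the laws of the two profiles to be at distance at least $1/3-o(1)$. So it must use more than $\theta n^{1-1/(k+1)}$ steps. This proves (2) and the lower bound in (3).
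\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wl}]
By Theorem~\ref{thm:main}, $N_f(n,\eps)=o(n)$ for every $\eps>0$ exactly when $\omega_\infty=0$. If $(W,R)\equiv_\infty(W',R')$, then $W$ and $W'$ have the same tree densities. Conversely, equal tree densities imply $(W,[0,1])\equiv_\infty(W',[0,1])$, because each factor $d(z_v)$ can be replaced by a pendant edge. By~\cite{GR}, equality of tree densities is fractional isomorphism.
\end{proof}

\subsection{Examples}

The kernels below are at least $1/4$, so with $R=[0,1]$ they belong to $\cW_c$.

Split $[0,1]$ into two halves. Consider the constant kernel $1/2$, the kernel equal to $3/4$ within the halves and $1/4$ between them, and the kernel with these two values exchanged. All three have constant degree $1/2$, so they are $\infty$-equivalent. The first two have different triangle densities and different spectral gaps. The first and third have different maximum cuts. These parameters are continuous; for the gap, apply the continuity of eigenvalues~\cite[Chapter 11]{L} to $W(z,z')/\sqrt{d(z)d(z')}$. Each therefore has complexity of order $n$ for small $\eps$.

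\begin{proposition}\label{prop:spider}
Let $f$ be the homomorphism density of the spider with $j\ge1$ legs of length two. On $\cG_c$, for all sufficiently small $\eps$, we have $N_f(n,\eps)\asymp n^{1-1/\lceil j/2\rceil}$.
\end{proposition}

\begin{proof}
Put $k=\lceil j/2\rceil$. We have $f=\int(Wd)^j$, where $(Wd)(z)=\int W(z,z')d(z')\,dz'$. This is the density of a star with $j$ leaves and $b_v=1$ at each leaf. That pattern has width at most $k$, so $\omega_k=0$. It remains to show that $\omega_{k-1}>0$ when $j\ge3$.

Split $[0,1]$ into thirds $I,I_+,I_-$, and let $h:I\to[-1/4,1/4]$ have mean zero. Set $W(z,z')=1/2\pm h(z)$ for $z\in I$ and $z'\in I_\pm$, and extend by symmetry. Set $W=1$ on $I_+\times I_+$ and $W=1/2$ elsewhere. Then $d=2/3$ on $I_+$ and $d=1/2$ elsewhere.

A pattern of width at most $k-1$ has maximum degree at most $2k-2\le j-1$. Conditioning on the third that contains each vertex shows that its density depends only on the first $j-1$ moments of $h$. On the other hand, $Wd$ is a constant plus $h/18$ on $I$, and does not depend on $h$ elsewhere. Let $h$ take each of the values $\frac14\cos(\psi+2\pi a/j)$, $a=1,\dots,j$, on an equal share of $I$. Its first $j-1$ moments do not depend on $\psi$, while its $j$-th moment does. So $f$ varies within a class of $(k-1)$-equivalent graphons.
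\end{proof}

\section{A lower bound for the total variation mixing time}\label{sec:tv}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Choose $t_0$ so that a lazy walk makes at least two moves by time $t_0$ with probability at least $1-\delta/4$. Choose $k\ge2$ with $1-1/(k+1)>\alpha$, and put $L=4/\delta$.

Let $\nu_0$ be the unit mass at $1$. Let $\nu_1$ give mass $1/L$ to $L$ and the remaining mass to $0$. For a large $D>L$, let $\zeta$ be the signed measure on $\{D,2D,\dots,(k+1)D\}$ whose moments of orders $0,\dots,k$ are those of $\nu_1-\nu_0$. The moments of orders $0$ and $1$ vanish, so solving the Vandermonde system shows that the atoms of $\zeta$ are $O(D^{-2})$. Normalizing $\nu_0+\zeta^+$ and $\nu_1+\zeta^-$ gives two probability laws with the same first $k$ moments. Their common mean is $\bar h=1+O(1/D)$.

For each law, with atoms $h_a$ of masses $m_a$, split $[0,1]$ into blocks $I_a$ of measures $m_a$. Let $R$ occupy a fraction $r_a=h_a/((k+1)D)$ of $I_a$, and set
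\[
W(z,z')=\kappa\Big(\beta+(1-\beta)\sum_a\frac{\ind_{I_a}(z)\ind_{I_a}(z')}{m_a}\Big),\qquad\beta=\frac\delta{8t_1},
\]
where $\kappa$ is half the smallest mass in the two laws. Then $\kappa\beta\le W\le1/2$ and $d\equiv\kappa$.

Expand the density of a pattern by choosing one of the two terms of $W$ on each edge. Apart from powers of $\kappa$, $\beta$ and $1-\beta$, each cluster of edges of the second kind contributes $\sum_am_ar_a^j$, where $j$ is its number of marks. A pattern of width at most $k$ has at most $k$ marks. So the two rooted graphons are $k$-equivalent. For small enough $c$, Proposition~\ref{prop:lower} gives random graphs that converge to them, lie in $\cG_c$ with probability $1-o(1)$, and cannot be distinguished in $n^\alpha$ steps.

It remains to compute the mixing times. Relabel so that $\|W_n-W\|_\square+|R_n\triangle R|\to0$. The degree functions converge in $L^1$ and are bounded below, and $\|(W_n-W)g\|_1\le4\|W_n-W\|_\square\|g\|_\infty$. By induction, the density of the walk after any fixed number $j\ge1$ of moves converges in $L^1$. For $j\ge2$, the limit on $I_a$ is
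\[
1+(1-\beta)^{j-1}(h_a/\bar h-1).
\]
The stationary density converges to $1$.

For the first law, the distance to stationarity at time $t_0$ is therefore at most $\delta/4+O(1/D)+o(1)$. For the second, the block of the atom $L$ has stationary mass at most $\delta/4+o(1)$. The walk is in this block at time $t_1$ with probability at least $1-\delta/4-\beta t_1-O(1/D)-o(1)$. For large $D$, we conclude that with probability $1-o(1)$ the first graph has $\tau_x(\delta)\le t_0$ and the second has $\tau_x(1-\delta)>t_1$.
\end{proof}

\end{document}
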